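# Exact Exponential Convergence without Auxiliary Vectors in Event-Triggered Distributed Optimization over Directed Networks: A Gradient Folding Approach

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper asks whether a distributed gradient algorithm needs a gradient tracker or a dual vector to converge exponentially to the exact minimizer of a strongly convex sum of smooth costs. The answer depends on the regularity of the update law. Suppose that the agents share a clock and know their number, the smoothness and convexity constants, a bound on the minimizer, and a time within which the network averages to a fixed inverse-polynomial tolerance. Then a uniformly Lipschitz event-triggered algorithm converges exactly and exponentially, although its only cost-dependent state, apart from broadcast buffers, is the estimate itself. The digraph may be unbalanced and switching, and the weights never need to be balanced exactly. A discontinuous variant attains Nesterov's rate with logarithmically many extra bits per coordinate. Conversely, consider a discrete-time algorithm that evaluates one gradient per round, at the local estimate, and whose update maps have bounded, equicontinuous derivatives. Its state cannot converge at a uniform geometric rate to a limit that depends on the costs only through their minimizer.**

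## I. INTRODUCTION

In a distributed optimization problem (DOP), $N$ agents minimize the sum of their private costs by exchanging states with their neighbors. The basic algorithm [2] keeps one vector per agent and combines a consensus term with a local gradient term. The local gradients do not vanish at the optimum. Hence a constant gain leaves a bias [3], while a diminishing gain sacrifices exponential convergence.

The standard remedy is an auxiliary vector that learns the local gradient at the optimum. It appears in EXTRA [4], gradient tracking [5], proportional-integral flows [6] and optimal accelerated methods [7]. A second state is known to be necessary within a class of linear time-invariant algorithms [8]. Methods that avoid it pay in other ways. Increasing the number of consensus steps takes order $\log^2(1/\varepsilon)$ rounds for accuracy $\varepsilon$ [9]. Zero-gradient-sum flows use inverse Hessians and exact local minimizers [10]. Signum couplings rely on continuous communication [11].

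Directed networks raise a second difficulty, since any imbalance in the weights shifts the limit. Push-sum [13] and weight balancing [12] remove this shift through estimators that become exact asymptotically. Xian *et al.* [1] combined a scalar, division-free balancing estimator with event-triggered communication. Their Corollary 1 asserts exact exponential convergence with a constant gain and no auxiliary vector. That assertion is incorrect, as Section IV shows. It nevertheless raises a basic question: can any gradient algorithm with so little state have this property?

This paper answers the question affirmatively. To the author's knowledge, it gives the first gradient algorithms that store only the estimate and converge exactly and geometrically, at every round, over general networks. There are three contributions.

First, an event-triggered distributed optimization algorithm (ETDOA) is constructed whose local update is $2$-Lipschitz in the state and $1/L$-Lipschitz in the gradient (Theorem 1). It needs a common clock and the constants listed in Assumption 3, but it tolerates a fixed, persistent imbalance in the weights. On a fixed digraph, the estimator of [1] can therefore be stopped after finitely many steps. A continuous-time version has a uniform positive inter-event time (Corollary 1).

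Second, if discontinuous updates are allowed, one stored vector suffices for the accelerated rate (Theorem 2). On balanced switching networks, the number of rounds is within a logarithmic factor of the optimal complexity of linear-span methods with unrestricted memory [7]. The word length is asymptotically that of the answer.

Third, the regularity in Theorem 1 is shown to be essentially the best possible (Theorem 3). For discrete-time algorithms that use one gradient per round, bounded derivatives permit geometric convergence without tracking, but bounded equicontinuous derivatives do not.

Several ingredients have precedents. Recovering a small sum from residues of large summands is in the spirit of Körner and Marton [14] and is used in secure aggregation [15]. Modular arithmetic is used to compress consensus messages in [16]. Shrinking scales come from quantized control [17]. Commutators of flows are classical in nonholonomic control [18] and were applied to saddle-point dynamics on digraphs in [19]. The lower bound uses a resisting oracle [21].

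Section II states the model, Section III proves the main results, Section IV gives an analytic example, and Section V concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or induced norm, and $\|\cdot\|_\infty$ is the maximum norm. For $v_1,\dots,v_N\in R^n$, let $\bar v=\frac1N\sum_i v_i$ and $\operatorname{sp}(v)=\max_{i,j}\|v_i-v_j\|_\infty$. Scalar functions, rounding and residues act on vectors coordinatewise.

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Graph theory

A digraph on $N\ge2$ nodes has weights $a_{ij}\ge0$, where $a_{ij}>0$ means that $i$ receives from $j\ne i$. Its out-degrees are $d_j^{out}=\sum_i a_{ij}$, and its Laplacian is $\mathcal L=\operatorname{diag}(d_j^{out})-[a_{ij}]$. If the digraph is strongly connected, there is a unique positive $\phi$ with $\mathcal L\phi=0$ and $\mathbf 1^T\phi=1$.

In round $t$, the agents use coupling weights $w_{ij}(t)\ge0$ on the current edges, with $\sum_{j\ne i}w_{ij}(t)\le1$. Let $W(t)$ be the row-stochastic matrix with these off-diagonal entries. Time is divided into *periods*, each consisting of one local round followed by $\tau\ge1$ mixing rounds.

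**Assumption 1:** In every period, the product $P$ of the $\tau$ mixing matrices satisfies
$$\sum_{j=1}^N\Big|P_{ij}-\frac1N\Big|\le\theta,\qquad i=1,\dots,N. \tag{1}$$

The tolerance $\theta$ will not depend on the target accuracy. The matrix $P$ may be unknown, may change between periods, and need not be doubly stochastic.

### B. Problem statement

The DOP is
$$\min_{x\in R^n}h(x),\qquad h=\frac1N\sum_{i=1}^Nh_i, \tag{2}$$
where only agent $i$ can evaluate $\nabla h_i$.

**Assumption 2:** Each $\nabla h_i$ is $L$-Lipschitz, $h$ is $\mu$-strongly convex, and its minimizer satisfies $\|x^*\|\le R$. Write $\kappa=L/\mu$.

**Assumption 3:** The agents share a clock, know $N,L,\mu,R,\tau$, and start from $x_i(0)=0$.

The individual costs need not be convex, and no bound on $\nabla h_i(x^*)$ is assumed.

A *single-state ETDOA* has the following form in period $k$:
$$x_i\leftarrow v_i:=f_k\big(x_i,\nabla h_i(x_i)\big)\qquad\text{(local round)}, \tag{3a}$$
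$$x_i\leftarrow x_i+\sum_{j\ne i}w_{ij}(t)(\tilde x_j-\tilde x_i)\qquad\text{(mixing rounds)}. \tag{3b}$$
The maps $f_k$ are prescribed in advance and are the same for all agents. The vector $\tilde x_i$ is the last broadcast of agent $i$, initially $0$. It is refreshed before a mixing round whenever
$$\|\tilde x_i-x_i\|_\infty\ge\zeta, \tag{4}$$
where the threshold $\zeta$ is constant within each period. A newly created link is also supplied with the held value.

The proofs use only the bound $\|\tilde x_i-x_i\|_\infty\le\zeta$. They therefore also cover transmission in every round, for which no buffers are needed.

The objective is to choose $f_k$ and $\zeta$ so that every $x_i(t)$ converges exponentially to $x^*$. Two lemmas describe what the network provides.

**Lemma 1:** During the mixing rounds, every state is within $2\tau\zeta$, in the maximum norm, of the convex hull of $v_1,\dots,v_N$. Under Assumption 1, at the end of the period,
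$$\|x_i-\bar v\|_\infty\le\theta\operatorname{sp}(v)+2\tau\zeta. \tag{5}$$

***Proof:*** Each mixing round applies $W(t)$ and adds an error of maximum norm at most $2\zeta$. Row-stochastic matrices do not enlarge these errors. Finally, $(Pv)_i-\bar v=\sum_j(P_{ij}-1/N)(v_j-v_1)$. ■

**Lemma 2:** For every $\theta\in(0,1)$, Assumption 1 can be met in each of the following cases.

(a) The matrices $W(t)$ are doubly stochastic and $\|W(t)-\mathbf 1\mathbf 1^T/N\|\le1-1/\chi$. Here $\tau=\lceil\chi\ln(\sqrt N/\theta)\rceil$ suffices.

(b) The digraph is fixed and strongly connected, and each agent knows its out-degree. Choose a common $\beta>0$ with $\beta\max_i d_i^{out}\le1/2$. Run the estimator $\gamma\leftarrow\gamma-\beta\mathcal L\gamma$ from $\mathbf 1/N$ for sufficiently many preliminary steps, stop it, and use $w_{ij}=\beta a_{ij}\gamma_j$.

(c) The digraph switches, the union of any $B$ consecutive digraphs is strongly connected, and each agent knows its current number of out-neighbors. The weights are those of push-sum [13], restarted in every period.

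***Proof:*** (a) The left side of (1) is at most $\sqrt N(1-1/\chi)^\tau$.

(b) The matrix $I-\beta\mathcal L$ is column-stochastic and primitive, so $\gamma$ stays in the simplex and tends to $\phi$. Also, $\sum_{j\ne i}w_{ij}\le\sum_j\beta d_j^{out}\gamma_j\le1/2$. At $\gamma=\phi$, the matrix $W=I-\beta\mathcal L\operatorname{diag}(\phi)$ is doubly stochastic and primitive. Hence (1) holds with $\theta/2$ for large $\tau$. By continuity, it holds with $\theta$ for all $\gamma$ near $\phi$.

(c) Let column $j$ of $C(t)$ be uniform on $j$ and its out-neighbors. Start each mixing phase with $\gamma=\mathbf 1$, and set
$$\gamma(t+1)=C(t)\gamma(t),\qquad w_{ij}(t)=C_{ij}(t)\gamma_j(t)/\gamma_i(t+1).$$
Then $P$ is the product of the matrices $C(t)$ with its rows normalized. Any product of $NB$ consecutive factors has all entries at least $p=N^{-NB}$. Multiplying a row on the right by a column-stochastic matrix replaces its entries by convex combinations of them. Thus, after the leftmost $NB$ factors, the entries of each row stay in $[p,1]$, and every further $NB$ factors multiply their range by at most $1-p$. This gives (1) for large $\tau$, uniformly over the sequence. ■

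**Remark 1:** The scalar $\gamma_i$ does not depend on the costs. In cases (b) and (c), $\tau$ may be exponential in $N$ for unfavorable digraphs.

## III. SINGLE-STATE ETDOAs OVER DIRECTED NETWORKS

### A. A Lipschitz algorithm

For an absolute constant $c_0\in(0,1/17]$ fixed below, set
$$\eta=\frac{c_0}{\kappa\sqrt n},\qquad M=\Big\lceil\frac N{\eta^2}\Big\rceil,\qquad r_s=R\Big(1-\frac{\eta}{4\kappa M}\Big)^s. \tag{6}$$
The algorithm runs in *sweeps* $s=0,1,\dots$. A sweep has $M$ *cycles* $l=0,\dots,M-1$, and a cycle has eight periods. Throughout sweep $s$,
$$\delta=\frac{r_s}{M^2},\qquad\Delta=\frac{NLr_s}{\eta},\qquad\zeta=\frac{\delta}{2\tau M}. \tag{7}$$

Two scalar functions are used. Let $\operatorname{saw}$ be the convolution of the fractional-part function with a smooth, even probability density that is supported in $[-1/M,1/M]$ and bounded by $M$. Then $\operatorname{saw}$ is smooth, $1$-periodic and $M$-Lipschitz. It takes values in $[0,1]$, and $\operatorname{saw}(u)=u$ on $[1/M,1-1/M]$.

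Let $A$ be the time-one map of $\dot u=-\frac{\ln2}{2\pi}\sin2\pi u$. It is a smooth diffeomorphism that commutes with integer translations and fixes every multiple of $1/2$. Differentiating $\tan\pi A^{\pm1}(u)=2^{\mp1}\tan\pi u$ gives
$$\frac1{(A^{\pm1})'(u)}=\frac54\pm\frac34\cos2\pi u. \tag{8}$$
In particular, $A$ and $A^{-1}$ are $2$-Lipschitz and move each point by at most $1/2$.

Define the folded gradient $S_l(g)=\operatorname{saw}(g/\Delta+l/M)-l/M$ and the local maps
$$U^\pm(x,g)=x\pm N\delta S_l(g),\qquad V^\pm(x,g)=\delta A^{\pm1}(x/\delta). \tag{9}$$
The eight periods of cycle $l$ use, in chronological order,
$$U^+,\ V^+,\ U^-,\ V^-,\ U^+,\ V^-,\ U^-,\ V^+. \tag{10}$$

**Remark 2:** A diminishing gain reduces the size of the gradient term and its slope together. Folding reduces the size and keeps the slope. After $U^+$ and mixing, the agents have typically moved by about $\delta\sum_i\nabla h_i/\Delta$, plus an unknown integer multiple of $\delta$. They cannot measure this displacement, because they do not remember their previous state. The sequence (10) cancels the unknown integer and retains the gradient, as the next lemma shows.

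**Lemma 3:** For $d\in R$, let $C_d$ be the map $u\mapsto A^{-1}(A(u+d)-d)$ followed by the map $u\mapsto A(A^{-1}(u+d)-d)$. If $d-\psi$ is an integer, then
$$C_d(u)=u-\psi/2+O(\psi^2), \tag{11}$$
uniformly in $u$, with an absolute constant.

***Proof:*** Since $A$ commutes with integer translations, $C_d(u)-u$ is smooth and $1$-periodic in both variables. Its second derivatives are therefore bounded. Both component maps are the identity at $d=0$, so (8) gives
$$\partial_dC_d(u)\big|_{d=0}=\Big(1-\frac1{A'(u)}\Big)+\Big(1-\frac1{(A^{-1})'(u)}\Big)=-\frac12.$$
Apply Taylor's formula to $C_d=C_\psi$. ■

**Theorem 1:** There is an absolute constant $c_0>0$ with the following property. Under Assumptions 1–3 with $\theta\le1/M$, the ETDOA (3)–(4) with the maps (9)–(10) satisfies, for every agent and every round,
$$\|x_i(t)-x^*\|\le3Re^{-t/T},\qquad T=\frac{32\kappa M^2(\tau+1)}{\eta}=O(\tau N^2n^{5/2}\kappa^6). \tag{12}$$
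Every local map is $C^\infty$ and satisfies
$$\|f_k(x,g)-f_k(x',g')\|\le2\|x-x'\|+\|g-g'\|/L. \tag{13}$$

***Proof:*** Inequality (13) follows from (8) and $N\delta M/\Delta=\eta/(ML)$.

For (12), it is shown by induction that, at the start of sweep $s$,
$$\operatorname{sp}(x)\le8\eta^2\delta,\qquad\|x_1-x^*\|\le r_s. \tag{14}$$
This holds for $s=0$. Fix a sweep, write $r=r_s$, and let $y$ be the value of $x_1$ at its start. All $O(\cdot)$ constants below are absolute and independent of $c_0$. The argument has three parts.

*1) Consensus analysis.* Suppose a period starts with $\operatorname{sp}(x)\le8\eta^2\delta\le\delta$. Each map in (9) gives $\operatorname{sp}(v)\le(N+1)\delta$. By Lemma 1, the period ends with
$$\|x_i-\bar v\|_\infty\le(N+2)\delta/M\le2\eta^2\delta. \tag{15}$$
The spread is then at most $4\eta^2\delta$. Since $\delta$ decreases by a factor less than two between sweeps, the first bound in (14) holds at the start of every period.

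A local map moves each coordinate by at most $N\delta$, and mixing stays within $\delta/M$ of the convex hull. Throughout the $8M$ periods of the sweep, therefore,
$$\|x_i-y\|\le17\sqrt n\,MN\delta=17\sqrt n\,Nr/M\le r. \tag{16}$$
Consequently,
$$\|\nabla h_i(x_i)-\nabla h_i(y)\|/\Delta\le17\sqrt n\,\eta/M\le1/M. \tag{17}$$

*2) Drift analysis.* Put
$$\psi=\frac1\Delta\sum_i\nabla h_i(y)=\frac{\eta}{Lr}\nabla h(y).$$
By (14), $\|\psi\|\le\eta$. Fix a coordinate $c$, and define
$$\vartheta_i=\frac{\partial_ch_i(y)}{\Delta},\qquad s_{il}=\vartheta_i-\Big\lfloor\vartheta_i+\frac lM\Big\rfloor,\qquad d_l=\sum_is_{il}.$$
Then $d_l-\psi_c$ is an integer.

Call agent $i$ *bad* in cycle $l$ if the fractional part of $\vartheta_i+l/M$ lies outside $[2/M,1-2/M]$. Let $b_l$ be the number of bad agents. Each agent is bad in at most four cycles, so $\sum_lb_l\le4N$.

By (17), at every gradient evaluation in cycle $l$, the value $S_l(\partial_ch_i(x_i))$ differs from $s_{il}$ by at most $1/M$ if agent $i$ is not bad. For a bad agent, the difference is at most $1$. Hence
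$$\Big|\sum_iS_l(\partial_ch_i(x_i))-d_l\Big|\le\eta^2+b_l. \tag{18}$$

Let $u$ denote coordinate $c$ of $x_1/\delta$. By the spread bound, (15) and (18), a period using $U^\pm$ maps $u$ to $u\pm d_l+O(\eta^2+b_l)$. A period using $V^\pm$ maps $u$ to $A^{\pm1}(u)+O(\eta^2)$. The eight unperturbed maps are $2$-Lipschitz, and their composition is $C_{d_l}$. By Lemma 3, cycle $l$ therefore changes $u$ by
$$-\psi_c/2+O(\eta^2+b_l).$$
Sum over $l$ and use $N\le M\eta^2$. The value $y^+$ of $x_1$ at the end of the sweep satisfies
$$y^+=y-\frac{\eta}{2ML}\nabla h(y)+e,\qquad\|e\|\le C_1\sqrt n\,\eta^2\frac rM, \tag{19}$$
where $C_1$ is absolute.

*3) Convergence analysis.* A gradient step of size $\alpha\le1/L$ multiplies the distance to $x^*$ by at most $1-\alpha\mu$. Choose $c_0\le1/(4C_1)$. Then (19) gives
$$\|y^+-x^*\|\le\Big(1-\frac{\eta}{2\kappa M}\Big)r+\frac{\eta r}{4\kappa M}=r_{s+1}.$$
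This closes the induction. By (16), all states in sweep $s$ are within $2r_s$ of $x^*$. A sweep lasts $8M(\tau+1)$ rounds, which yields (12). ■

The construction also works in the continuous-time setting of [1].

**Corollary 1:** Let Assumptions 2 and 3 hold on a fixed strongly connected digraph, with the weights of Lemma 2(b). Replace $U^\pm$ and $V^\pm$, respectively, by one time unit of
$$\dot x_i=\pm N\delta S_l(\nabla h_i(x_i)),\qquad\dot x_i=\mp\frac{\delta\ln2}{2\pi}\sin\frac{2\pi x_i}{\delta}.$$
Replace the mixing rounds by $\tau$ time units of $\dot x_i=\sum_{j\ne i}w_{ij}(\tilde x_j-\tilde x_i)$, and monitor (4) continuously. If $\tau$ and the preliminary run of the estimator are sufficiently long, then (12) holds for all real $t\ge0$. Consecutive events of each agent are at least $1/(12\tau MN)$ apart.

***Proof:*** The mixing matrix is now $e^{\tau(W-I)}$, and the proofs of Lemmas 1 and 2(b) apply to it. The second flow implements $V^\pm$ exactly. The first replaces $S_l$ by its time average along the trajectory. Estimates (16)–(18) hold pointwise in time, so the proof of Theorem 1 is unchanged.

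In every phase, $\|\dot x_i\|_\infty\le3N\delta$. Within one time unit after an event, the threshold is at least half its value at that event. Reaching it takes at least $\zeta/(6N\delta)=1/(12\tau MN)$. ■

**Remark 3:** The tolerance $1/M=\Theta(1/(Nn\kappa^2))$ has the best possible order in $N$. Indeed, $\theta=2/N$ allows a network in which nobody hears agent 1. Also, any known multiple of $N$ may replace $N$ in the design and its bounds, as one sees by cloning every agent equally often.

### B. An accelerated algorithm

The rate in (12) is slow. If rounding is allowed, the folded gradient and a momentum term can instead occupy a few low-order digits of $x_i$. Set
$$q=\kappa^{-1/2},\qquad H=64\kappa\sqrt n,$$
and let $Q$ be the least odd integer greater than $4NH$. For iteration $k$, define
$$r_k=\sqrt{2\kappa}\,R(1-q/4)^k,\quad\delta_k=\frac{r_k}H,\quad\omega_k=\frac{\delta_k}{NQ^2},\quad\zeta=\frac{\omega_k}{32\tau}.$$
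Each iteration has two periods, with the following local maps.

*Folding.* Round $x_i$ to the nearest point of $\omega_k\mathbb Z^n$ and add
$$\frac{\delta_k}{Q^2}(m_i\bmod Q),\qquad m_i=\Big\lfloor\frac{\nabla h_i(x_i)}{L\delta_k}\Big\rfloor, \tag{20}$$
where residues lie in $\{0,\dots,Q-1\}$ and the gradient is evaluated before rounding.

*Stepping.* Round $x_i/\omega_k$ to an integer vector, and write it uniquely as
$$NQ^2Y+NQ\Pi+S,\qquad Y,\Pi,S\in\mathbb Z^n,\quad\|\Pi\|_\infty<Q/2,\quad0\le S_c<NQ. \tag{21}$$
Let $\Sigma$ be the representative of $S$ modulo $Q$ with entries in $(-Q/2,Q/2)$. With $y=\delta_kY$, $p=\delta_k\Pi$ and $G=\delta_k\Sigma/N$, compute
$$p^+=\frac{1-q}{1+q}(p-G),\qquad y^+=y-G+p^+. \tag{22}$$
Round $y^+/\delta_{k+1}$ and $p^+/\delta_{k+1}$ to integer vectors $Y^+$ and $\Pi^+$. The new state is $\delta_{k+1}(Y^++\Pi^+/Q)$.

Both maps act coordinatewise, and only $x_i$ is retained after the local round.

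**Theorem 2:** Under Assumptions 1–3 with $\theta\le1/(8NQ)$, all states during iteration $k$ satisfy
$$\|x_i-x^*\|\le3\sqrt\kappa\,R\Big(1-\frac1{4\sqrt\kappa}\Big)^k. \tag{23}$$
Thus accuracy $\varepsilon\le R$ takes $O(\sqrt\kappa\log(2\kappa R/\varepsilon))$ gradient evaluations per agent. In the setting of Lemma 2(a), it takes
$$O\big(\chi\sqrt\kappa\,\log(Nn\kappa)\log(2\kappa R/\varepsilon)\big) \tag{24}$$
rounds. To reach this accuracy, it suffices to store each coordinate of $x_i$ with $\log_2(R/\varepsilon)+O(\log(Nn\kappa\tau))$ bits.

***Proof:*** Define
$$\mathcal V(y,p)=\Big(\frac2\mu\big(h(y-p)-h(x^*)\big)+\|y+p/q-x^*\|^2\Big)^{1/2}.$$
With $G=\nabla h(y)/L$, the update (22) is Nesterov's constant-momentum method. Its standard Lyapunov inequality for $L$-smooth, $\mu$-strongly convex $h$ [20, Ch. 4] is
$$\mathcal V(y^+,p^+)^2\le(1-q)\mathcal V(y,p)^2. \tag{25}$$
If $\mathcal V(y,p)\le r$, then $y-p$ and $y+p/q$ are both within $r$ of $x^*$. Their convex combination $y$ is too, and $\|p\|\le2r$.

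The induction hypothesis is that iteration $k$ starts with all states within $\omega_k/4$, in the maximum norm, of a common point $\delta_k(Y+\Pi/Q)$, where $Y,\Pi\in\mathbb Z^n$ and $\mathcal V(\delta_kY,\delta_k\Pi)\le r_k$. It holds initially, because $\mathcal V(0,0)^2\le(\kappa+1)R^2$.

Under this hypothesis, $\|\Pi\|_\infty\le2H<Q/2$ and $\|x_i-y\|_\infty\le\delta_k$, where $y=\delta_kY$. Hence
$$\Big\|\frac{\delta_k}N\sum_im_i-\frac{\nabla h(y)}L\Big\|\le2\sqrt n\,\delta_k,\qquad\Big\|\sum_im_i\Big\|_\infty\le N(H+2\sqrt n)<\frac Q2. \tag{26}$$

The rounding in the folding step recovers the common point. After (20), the spread is at most $NQ\omega_k$, and $\bar v/\omega_k$ has the form (21) with $S=\sum_i(m_i\bmod Q)$. By Lemma 1, mixing brings every state within $3\omega_k/16$ of $\bar v$. All agents therefore recover the same $Y,\Pi,S$. By (26), $\Sigma=\sum_im_i$.

Including the final rounding, the new $p$ and $y$ differ from an exact Nesterov step by at most $3\sqrt n\,\delta_k$ and $5\sqrt n\,\delta_k$, respectively. The function $\sqrt{2(h-h(x^*))/\mu}$ is $\sqrt\kappa$-Lipschitz, since $\|\nabla h\|^2\le2L(h-h(x^*))$. By (25), the new value of $\mathcal V$ is thus at most
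$$(1-q/2)r_k+16\sqrt{n\kappa}\,\delta_k=r_{k+1}.$$
The stepping map gives every agent the same state. The subsequent mixing error is at most $\omega_k/16\le\omega_{k+1}/4$, which closes the induction.

Every state in the iteration is within $2\delta_k$, in the maximum norm, of the old or the new $y$. It is therefore within $2r_k$ of $x^*$. This proves (23), and Lemma 2(a) gives (24).

Finally, rounding the stored states to a grid of spacing at most $\zeta$ after every round adds at most $\omega_k/32$ per period. Both margins above allow this. All coordinates are $O(\sqrt\kappa R)$, and the last threshold is of order $\varepsilon/(\tau HNQ^2)$. This gives the stated word length. ■

**Remark 4:** A volume argument shows that writing an $\varepsilon$-accurate answer already takes $n\log_2(R/\varepsilon)$ bits. The additional digits in Theorem 2 do not grow with the accuracy or with the sizes of the local gradients. In fact, neither algorithm conceals a gradient tracker. Both proofs remain valid if the local costs are replaced after every sweep or iteration by any others with $L$-Lipschitz gradients and the same average $h$.

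### C. An obstruction for smooth algorithms

Consider now any discrete-time algorithm
$$z_i(t+1)=F_{i,t}\big(z(t),\nabla h_i(x_i(t))\big), \tag{27}$$
with a fixed initial state. Here $z=(z_1,\dots,z_N)$, each $z_i$ has any fixed dimension, and $x_i$ consists of its first $n$ entries. Every agent may read the entire network state.

Call (27) *uniformly $C^1$* if, on each bounded set, the derivatives of the maps $F_{i,t}$ are bounded and equicontinuous, uniformly in $t$. Call it *uniformly $C^{1,1}$* if they are also Lipschitz there, uniformly in $t$.

Fix $0<\mu<L$. Let $\mathcal H$ be the class of problems in which every $h_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient, $\|x^*\|\le1$, and $\|\nabla h_i(x^*)\|\le1$.

A *tracker-free reference* is a uniformly bounded family of states $\sigma_t(\xi)$, $\|\xi\|\le1$, whose $x_i$-components all equal $\xi$. Approaching $\sigma_t(x^*)$ means that the state asymptotically depends on the costs only through their minimizer. This allows momentum variables that tend to zero, copies of $x_i$, and cost-independent estimators. For a single-state algorithm, $\sigma_t(\xi)=\mathbf 1\otimes\xi$.

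**Theorem 3:** Let $\sigma_t$ be a tracker-free reference, and suppose that (27) satisfies
$$\|z(t)-\sigma_t(x^*)\|\le E(t)\quad\text{for all }t\text{ and all problems in }\mathcal H. \tag{28}$$

(i) If (27) is uniformly $C^1$, then $E(t)=C\rho^t$ is impossible for every $C>0$ and $\rho\in(0,1)$.

(ii) If (27) is uniformly $C^{1,1}$, then $E(t)=C\exp(-t^\upsilon)$ is impossible for every $C>0$ and $\upsilon>1/2$.

***Proof:*** Assume (28) with one of these functions. All trajectories and reference states lie in one ball. Put $\nu=(L+\mu)/2$ and $a=(L-\mu)/2$. Only costs of the form
$$\nabla h_i(x)=\nu x+p_i(x^{(1)})e_1$$
will be used, where $x^{(1)}$ is the first coordinate, $e_1$ is the first unit vector, and $p_i$ is $a$-Lipschitz. They have the required convexity and smoothness.

Write $G_t(z,p)=F_{1,t}(z,\nu x_1+pe_1)$. For $z$ in the ball and $|p|\le1/2$, let $\varpi$ be a common nondecreasing modulus of continuity of $\partial_pG_t$. Let $K\ge1$ be a Lipschitz constant there for all $G_t$ and for the closed-loop maps of all problems in $\mathcal H$.

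*1) Loss of sensitivity.* Let $r_0=\min\{1,1/(2N\nu)\}$. For $|c|\le r_0$ and $|p|\le1/2$, choose the constants $p_1=p$, $p_2=-N\nu c-p$, and $p_i=0$ for $i>2$. This problem lies in $\mathcal H$ and has minimizer $ce_1$. Applying (28) at times $t$ and $t+1$ gives
$$\|G_t(\sigma_t(ce_1),p)-\sigma_{1,t+1}(ce_1)\|\le(K+1)E(t),$$
where $\sigma_{1,t+1}$ is the block of agent 1. The subtracted term does not depend on $p$.

When $E(t)\le1/4$, take a difference quotient in $p$ with step $\pm\sqrt{E(t)}$, choosing the sign so as to stay in $[-1/2,1/2]$. For every $z$ in the ball with $\|z-\sigma_t(ce_1)\|\le E(t)$, this yields
$$\|\partial_pG_t(z,p)\|\le\lambda(t):=2(K+1)\sqrt{E(t)}+2\varpi\big(\sqrt{E(t)}\big). \tag{29}$$
The function $\lambda$ decreases to zero.

*2) Hiding the minimizer.* Call a positive integer $T$ *admissible* at time $t$ if either $T=1$, or $E(t)\le1/4$ and $4N\nu T^2K^T\lambda(t)\le1$. Put $b=a/(2N\nu)<1/4$.

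Take $p_i=0$ for $i\ge2$. Functions $p_1=p^k$, times $t_k$ and nested intervals $I_k=(c_k-r_k,c_k+r_k)$ will be constructed with these properties:

- $p^k$ is $a$-Lipschitz, vanishes outside $I_0$, and equals $-N\nu c_k$ on $I_k$.
- On problem $k$, one has $x_1^{(1)}(t)\notin I_k$ for all $t<t_k$.

The first property implies that problem $k$ lies in $\mathcal H$, has minimizer $c_ke_1$, and satisfies $|p^k|\le1/2$. Start with $p^0=0$, $c_0=0$ and $t_0=0$.

Given stage $k$, choose $T$ admissible at $t_k$, and set
$$t_{k+1}=t_k+T,\qquad r_{k+1}=\frac{br_k}{4T}. \tag{30}$$
On problem $k$, consider the $T$ values $x_1^{(1)}(t)$ with $t_k\le t<t_{k+1}$. They leave a gap of length at least $br_k/T$ in $[c_k-br_k,c_k+br_k]$. Let $c_{k+1}$ be its midpoint. This point is at distance at least $2r_{k+1}$ from all $T$ values, and $I_{k+1}$ lies in the middle half of $I_k$.

Obtain $p^{k+1}$ by adding to $p^k$ a trapezoidal function that vanishes outside $I_k$ and equals $-N\nu(c_{k+1}-c_k)$ on its middle half. Its height is at most $ar_k/2$ and its slope is at most $a$ in absolute value. The first property is therefore preserved.

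Let $z$ and $z'$ be the trajectories for problems $k$ and $k+1$. They agree through time $t_k$, since all earlier gradient evaluations agree. If $T>1$, then (29) gives, for $t\ge t_k$,
$$\|z'(t+1)-z(t+1)\|\le K\|z'(t)-z(t)\|+\lambda(t_k)ar_k/2.$$
Before time $t_{k+1}$, their distance is thus at most $TK^T\lambda(t_k)ar_k/2\le r_{k+1}$. If $T=1$, that distance is zero. In both cases the second property is preserved.

*3) Rate analysis.* The second property and (28) imply
$$r_k\le E(t_k-1),\qquad k\ge1. \tag{31}$$

For (i), choose $T$ with $b/(4T)>\rho^T$. It is admissible at all sufficiently large times. Use steps of length one until then, and steps of length $T$ afterwards. Then (30) contradicts (31).

For (ii), one has $\lambda(t)=O(e^{-t^\upsilon/2})$, so $T=\lceil\sqrt t\rceil$ is eventually admissible. Using it from then on gives $t_k=\Theta(k^2)$ and $\ln(1/r_k)=O(k\ln k)$. However, (31) requires $\ln(1/r_k)=\Omega(k^{2\upsilon})$, a contradiction. ■

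**Remark 5:** With transmission in every round, the algorithm of Theorem 1 has the form (27). Its maps are $C^\infty$ with uniformly bounded first derivatives. Equicontinuity is thus the only hypothesis of Theorem 3(i) that it violates.

The exponent $1/2$ in part (ii) is also sharp. On the complete graph, let stage $k$ store $2^{-k}\nabla h_i(x_i)$ in a second vector, average that vector, double it $k$ times, and use it for a gradient step of size $1/L$. These linear updates have bounded coefficients, and the state approaches $(x^*,0)$ at rate $e^{-c\sqrt t}$ for some $c>0$.

Theorem 3 concerns one gradient evaluation per round. An earlier gradient that is reused, as in EXTRA, counts as part of the state.

## IV. AN ANALYTIC EXAMPLE

Take two agents with
$$h_1(x)=\tfrac12(x-g)^2,\qquad h_2(x)=\tfrac12(x+g)^2,\qquad g>0,$$
so that $x^*=0$.

First let $a_{12}=a_{21}=1$. The constant-gain algorithm of [1, Corollary 1] gives
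$$\dot x_1=-\alpha(x_1-g)-\gamma_1\tilde x_1+\gamma_2\tilde x_2.$$
Its estimator is bounded and its thresholds vanish. If both states tended to zero, the held states would too, and $\dot x_1$ would tend to $\alpha g>0$. This is impossible, so that algorithm does not converge to the minimizer.

Next let both rows of $W$ equal $\big(\frac{1+\theta}2,\frac{1-\theta}2\big)$, which models a small uncorrected imbalance. Gradient tracking [5], run with this matrix, tracks the correspondingly weighted average of the gradients. If it converges, its limit is $\theta g$, and this error is unbounded in $g$.

The same matrix satisfies Assumption 1 with $\tau=1$. For $\theta$ below the stated tolerances, Theorems 1 and 2 give exact convergence to zero, with bounds independent of $g$.

## V. CONCLUSIONS

Exact exponential convergence in distributed optimization requires neither an auxiliary vector nor exactly balanced weights, provided that the agents share a clock, know the constants in Assumption 3, and can average to a fixed tolerance. Gradient folding achieves it with a uniformly Lipschitz law, and achieves the accelerated rate with a discontinuous one. For uniformly $C^1$ discrete-time laws that use one gradient per round, tracker-free geometric convergence is impossible. It remains open whether a Lipschitz single-state law can attain the accelerated rate, and whether the prior bound on the minimizer can be removed.
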